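# Recruiting trouble vectors by rotations: a deflated fixed-point iteration that competes with every static deflation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deflation is a standard remedy when the Richardson iteration for a real $N\times N$ system $Ax=b$ stalls or diverges. Its price is the number of stored vectors. For a nonsymmetric iteration matrix $G$, eigenvectors can be a very poor use of that storage. We give a randomized, transpose-free recruitment strategy that competes with every static deflation, with no assumption of symmetry, diagonalizability or spectral gap.

Suppose that some fixed projection of rank $m\ge2$ reduces every error by a factor $C\rho^k$ in $k$ iterations. Given $m$, $\rho$ and $\varepsilon\in(0,1)$, the strategy maintains $2m$ trouble vectors and $2m$ test vectors, and applies $G$ twice per step. In exact arithmetic and with probability at least $1-p$, freezing it at any step, apart from $O(m\varepsilon^{-2}\log^2K)$ exceptional ones, gives the error bound $K((1+\varepsilon)^2\rho)^k$. Here $K$ is a fixed polynomial in $C$, $N$, $\kappa(A)$, $\|G\|/\rho$, $1/\varepsilon$ and $1/p$. We also characterize the best constant $C$ by the singular values of the shifts of $G$, up to polynomial factors and similar margins in rate and storage.

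*Keywords:* Fixed-point iterations, deflation methods, nonnormal matrices, randomized algorithms, Kalman filter, corona theorem

*2020 MSC:* 65F10, 65F08, 68W20, 93D15

## 1. Introduction

Implicit discretizations of flow and transport problems lead to large nonsymmetric linear systems. The available preconditioners often leave modes that decay slowly or grow. Deflation treats these modes by a projection onto a small "trouble space". The Recursive Projection Method (RPM) [2], BoostConv [3] and GMRES with deflated restarting [4] all follow this pattern.

Kalfoun, Pierrot and Cagnol [1] placed these methods in one framework, the Deflated Fixed-Point Iterations (DFPI). They showed that on an invariant trouble space all projectors give the same asymptotic rate, and they concluded that the benefit of deflation comes from invariant vectors. They left open the design of a DFPI algorithm with the best rate for a given overhead. That is the question studied here, with overhead measured by storage.

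The optimality results that we know concern a single step in a prescribed norm. For symmetric positive definite problems, eigenvectors minimize the energy norm of the error propagator [5, 6]. Nonsymmetric versions compare eigenvector spaces with one another [7], or minimize a one-step norm [8, 9]. Such results do not identify the best behaviour over many steps. Indeed, Ciaramella and Vanzan [10] showed that perturbing a spectral coarse space can lower the spectral radius. Existing randomized constructions [11, 12] also aim at an extreme part of the spectrum. To our knowledge, no algorithm has been shown to compete with an arbitrary trouble space and an arbitrary projector for a general matrix.

In this article we give such an algorithm. It fixes a random test space and keeps two "probe" vectors next to the trouble vectors. At each step it rotates the whole block so that the test space cannot see the probes, and then iterates the probes alone. The recursion is a square-root Chandrasekhar recursion from Kalman filtering [13, 14]. Our contribution is its use with random data and two probes, and the resulting guarantee (Theorem 1). Compared with any static deflation, and with high probability, the method loses a constant factor in storage, a factor $(1+\varepsilon)^2$ in rate, and a polynomial in the transient constant. The number of recruitment steps depends on the dimension and the conditioning only through logarithms. The target rate is an input, the stopping step must avoid a small exceptional set, and arithmetic is exact.

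The paper is organized as follows. Section 2 defines the benchmark and the recruitment strategy. Section 3 proves the guarantee and describes the benchmark through singular values (Theorem 2). Section 4 compares the results with existing methods, and shows that invariant spaces can need arbitrarily many times more vectors. The analysis of random test spaces is in Appendix A.

## 2. Formulation of the problem

### 2.1. Main formulation

Let $A,P\in Gl_N(\mathbb R)$ and $G=\mathrm{Id}-P^{-1}A$. Given $Z,Y\in\mathbb R^{N\times d}$ with $Y^\top AZ$ non-singular, the post-projection form of the DFPI [1] is

$$
\begin{cases}
x^{(k+\frac12)}=x^{(k)}+P^{-1}\big(b-Ax^{(k)}\big),\\
x^{(k+1)}=x^{(k+\frac12)}+Z(Y^\top AZ)^{-1}Y^\top\big(b-Ax^{(k+\frac12)}\big).
\end{cases}\tag{1}
$$

Each iteration multiplies the error by

$$E_Q=(\mathrm{Id}-Q)G,\qquad Q=Z(Y^\top AZ)^{-1}Y^\top A .$$

Every projection of rank $d$ has this form. We call the deflation *static* when $Q$ does not depend on $k$.

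Norms are Euclidean or spectral, $\kappa(A)=\|A\|\,\|A^{-1}\|$, and $s_1\ge s_2\ge\dots$ denote singular values. A *Gaussian matrix* has independent real standard normal entries. The letter $c$ denotes positive absolute constants, whose value may change from one occurrence to the next.

### 2.2. The best static deflation

For a storage $m$ and a rate $\rho>0$, the best transient constant is

$$C_m(G,\rho)=\inf_{Q^2=Q,\ \operatorname{rank}Q\le m}\ \sup_{k\ge0}\ \rho^{-k}\|E_Q^k\|\in[1,\infty].$$

This benchmark also covers nonlinear and history-dependent corrections from a fixed trouble space. The following standard argument of linear-quadratic control shows that a projection with a minimization principle does essentially as well as any of them.

**Proposition 1.** *Let $\mathbf Z$ be a subspace of $\mathbb R^N$. Suppose that every $e_0$ starts a sequence with $e_{k+1}\in Ge_k+\mathbf Z$ and $\|e_k\|\le C\rho^k\|e_0\|$. Then for $\varepsilon\in(0,1)$ there is a projection $Q$ onto $\mathbf Z$, orthogonal in some inner product, such that $\|E_Q^k\|\le C\sqrt{2/\varepsilon}\,((1+\varepsilon)\rho)^k$.*

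PROOF. Put $r=(1+\varepsilon)\rho$. The sequences with $e_{k+1}\in Ge_k+\mathbf Z$ and $\sum r^{-2k}\|e_k\|^2<\infty$ form a Hilbert space. Hence the minimum $q(x)$ of this sum, subject to $e_0=x$, is a quadratic form. It satisfies $\|x\|^2\le q(x)\le 2C^2\varepsilon^{-1}\|x\|^2$. Let $Q$ be the $q$-orthogonal projection onto $\mathbf Z$. Then

$$q(x)=\|x\|^2+r^{-2}\min_{z\in\mathbf Z}q(Gx+z)\ge r^{-2}q(E_Qx),$$

and the bound follows by iteration. □

**Remark 1.** The rate alone is not a meaningful objective. If $G$ has a cyclic vector, pole assignment [15] gives a nilpotent rank-one perturbation of $G$. By Proposition 1, one trouble vector then achieves any rate $\rho>0$, possibly with an enormous constant. Storage, rate and constant must be considered together.

### 2.3. Vectors selection by rotations

The inputs are a dimension $d<N$ and a radius $r>0$. Draw independent Gaussian matrices $Y\in\mathbb R^{N\times d}$ and $B\in\mathbb R^{N\times(d+2)}$. Put

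$$T=G/r,\qquad W=A^\top Y,\qquad V_0=B.$$

For $t=0,1,\dots$, choose an orthogonal matrix $\Theta_t$ of order $d+2$ and perform

$$
\begin{cases}
V_t\Theta_t=[\,Z_t,\ L_t\,]\quad\text{with } W^\top L_t=0,\\
V_{t+1}=[\,Z_t,\ TL_t\,].
\end{cases}\tag{2}
$$

The $d$ columns of $Z_t$ are the trouble vectors, and the two columns of $L_t$ are the probes. A suitable $\Theta_t$ exists because $W^\top V_t$ has only $d$ rows, and any suitable choice is allowed. Stopping at step $t$, one runs (1) with $Z=Z_t$, that is, with

$$Q_t=Z_t(W^\top Z_t)^{-1}W^\top .\tag{3}$$

No transpose of $A$ is applied, since $W^\top v=Y^\top(Av)$. The initialization costs $d+2$ products with $A$ and $O(Nd^2)$ operations. If $W^\top Z_t$ is kept lower triangular, each later $\Theta_t$ is a product of $2d$ plane rotations. A step then costs two applications of $G$, two further products with $A$, and $O(Nd)$ operations. At all times the storage is $2d+O(1)$ vectors and $O(d^2)$ scalars.

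## 3. Convergence of the method

### 3.1. Main results

**Theorem 1.** *Let $A,P\in Gl_N(\mathbb R)$, $m\ge1$, $m+2\le d<N$, $\rho>0$ and $\varepsilon,p\in(0,1)$. Suppose that some projection $Q_*$ of rank at most $m$ satisfies $\|E_{Q_*}^k\|\le C\rho^k$ for all $k\ge0$. Put*

$$M=\left(\frac{N\,C\,\kappa(A)\,(1+\|G\|/\rho)}{\varepsilon\,p}\right)^{d/(d-m)},$$

*and run (2) with $r=(1+\varepsilon)\rho$. With probability at least $1-p$ the following hold.*

*(i) Every $Q_t$ is well defined, and $\|Q_t\|\le M^c$.*

*(ii) For all but at most $\tau=c\,d\,\varepsilon^{-2}\log^2M$ values of $t\ge0$,*

$$\|E_{Q_t}^k\|\le M^c\big((1+\varepsilon)^2\rho\big)^k\qquad\text{for all }k\ge0 .$$

For $d=2m$ with $m\ge2$, the exponent $d/(d-m)$ equals 2. More generally, it is bounded whenever $d/m$ is bounded away from 1. If $t$ is drawn uniformly among the first $\lceil\tau/p\rceil$ steps, the bound in (ii) holds with probability at least $1-2p$. The algorithm has no access to $Q_*$, and the resulting projection serves all right-hand sides.

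We next describe when a good $Q_*$ exists. For an $N\times N$ matrix $T$ and $1\le m<N$, let

$$D_m(w)=\prod_{j=1}^{N-m}s_j(\mathrm{Id}-wT).$$

This is $|\det(\mathrm{Id}-wT)|$ with its $m$ smallest factors removed. Let $\mathcal P[u]$ be the harmonic function in the unit disc that has the same boundary values as $u$. Define $\Gamma_m(T)$ as the least $\Gamma\ge1$ such that, for all $|w|\le1$,

$$s_{N-m}(\mathrm{Id}-wT)\ge\frac1\Gamma
\qquad\text{and}\qquad
\mathcal P[\log D_m](w)-\log D_m(w)\le m\log\Gamma .\tag{4}$$

Set $\Gamma_m(T)=\infty$ if there is no such $\Gamma$. Note that $\Gamma_m(T^\top)=\Gamma_m(T)$. The first condition limits the number of nearly singular directions at each point. The second limits the accumulated instability per stored vector.

**Theorem 2.** *Let $G\in\mathbb R^{N\times N}$, $1\le m<N$, $\rho>0$ and $\varepsilon\in(0,1)$. Then*

$$\Gamma_m\!\Big(\frac{G}{(1+\varepsilon)\rho}\Big)\le\frac{8\,(1+\|G\|/\rho)}{\varepsilon^2}\;C_m(G,\rho)^3 .\tag{5}$$

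*Conversely, if $m+2\le d<N$, then*

$$C_d\big(G,(1+\varepsilon)^3\rho\big)\le\left(\frac{N\,(1+\|G\|/\rho)\,\Gamma_m(G/\rho)}{\varepsilon}\right)^{c\,d/(d-m)} .\tag{6}$$

Both theorems follow from three implications. A good deflation bounds $\Gamma_m$ (Proposition 2). A bound on $\Gamma_m$ makes a random test space sufficient (Proposition 3). For a sufficient test space, the recursion finds a good trouble space (Proposition 4).

### 3.2. A necessary condition

**Proposition 2.** *Let $1\le m<N$ and $\varepsilon\in(0,1)$. If $\operatorname{rank}(T-E)\le m$ and $\|E^k\|\le C(1+\varepsilon)^{-k}$ for all $k\ge0$, then*

$$\Gamma_m(T)\le8\varepsilon^{-2}(1+\|T\|)\,C^3 .$$

PROOF. For $|w|\le1$, let $a_j$ and $b_j$ be the singular values of $\mathrm{Id}-wT$ and $\mathrm{Id}-wE$. Put $R=2C/\varepsilon$. The Neumann series gives $b_j\ge1/R$, and clearly $b_j\le2C$. The rank condition gives $a_{j+m}\le b_j$ and $b_{j+m}\le a_j$. Hence $a_{N-m}\ge1/R$, and

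$$(2C)^{-m}\,|\det(\mathrm{Id}-wE)|\le D_m(w)\le(1+\|T\|)^mR^{2m}\,|\det(\mathrm{Id}-wE)| .$$

For the upper bound we used $a_j\le1+\|T\|$ when $j\le m$ and $a_j\le b_{j-m}$ otherwise, which omits at most $2m$ of the $b_j$. The function $\log|\det(\mathrm{Id}-wE)|$ is harmonic near the closed disc. Therefore (4) holds with $\Gamma=2C(1+\|T\|)R^2$. □

### 3.3. Random test spaces

The first result is a quantitative form of the Hautus test [16] for a random matrix. It needs two extra columns, which is why the algorithm has two probes.

**Lemma 1.** *Let $1\le m<N$, $m+2\le d\le N+1$, $\Gamma\ge1$ and $p\in(0,1)$. Let $H(w)=H_0+wH_1$ be an $N\times N$ pencil with $\|H_1\|\le\Gamma$ and $s_{N-m}(H(w))\ge1/\Gamma$ for $|w|\le1$. Let $\Omega\in\mathbb R^{N\times d}$ be Gaussian. With probability at least $1-p$, we have $\|\Omega\|\le(N\Gamma/p)^c$ and*

$$\|y\|\le(N\Gamma/p)^c\big(\|H(w)y\|+\|\Omega^\top y\|\big)\qquad\text{for all }y\in\mathbb C^N,\ |w|\le1 .$$

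PROOF. By Markov's inequality, $\|\Omega\|\le R:=(2Nd/p)^{1/2}$ with probability at least $1-p/2$.

Fix $w$, and let $\mathbf V$ be spanned by the last $m$ right singular vectors of $H(w)$. Apply Takagi's factorization to the symmetric bilinear form $u^\top v$ on $\mathbf V$. This gives an orthonormal basis $v_j=\alpha_j+i\beta_j$ with $v_j^\top v_l=0$ for $j\ne l$ and $v_j^\top v_j\ge0$. It follows that the real vectors $\alpha_1,\beta_1,\dots,\alpha_m,\beta_m$ are mutually orthogonal, and that $\|\alpha_j\|^2\ge\frac12$. Their images under $\Omega^\top$ are therefore independent.

Condition on all these images except $\Omega^\top\alpha_j$. Let $\Pi$ be the orthogonal projection of $\mathbb C^d$ onto the complement of $\operatorname{span}\{\Omega^\top v_l:l\ne j\}$. Its rank is at least 3. The real-linear map $g\mapsto\Pi g$ on $\mathbb R^d$ has Gram matrix $\operatorname{Re}\Pi\succeq\Pi/2$, so it has three singular values of size at least $2^{-1/2}$. Thus $\Pi\Omega^\top v_j$ has three independent real Gaussian coordinates of variance at least $\frac14$. For $\delta\in(0,1)$ we obtain

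$$\mathbb P\big(\|\Pi\Omega^\top v_j\|\le\delta\big)\le5\delta^3 .$$

Outside an event of probability $5m\delta^3$, all $m$ of these distances exceed $\delta$. Then $\|\Omega^\top v\|\ge\delta\|v\|/\sqrt m$ on $\mathbf V$. Write $y=v+v'$ with $v\in\mathbf V$ and $v'\perp\mathbf V$, so that $\|v'\|\le\Gamma\|H(w)y\|$. If also $\|\Omega\|\le R$, we get

$$\|y\|\le K\big(\|H(w)y\|+\|\Omega^\top y\|\big),\qquad K=2\sqrt m\,R\,\Gamma/\delta .$$

The same inequality holds with $2K$ at all points within distance $h=1/(2K\Gamma)$ of $w$. The closed disc has an $h$-net of at most $9/h^2$ points. The total failure probability on this net is at most $720\,m^2R^2\Gamma^4\delta$. Choose $\delta$ so that this equals $p/2$. □

Call a sequence $(X_k)_{k\ge0}$ of real $N\times N$ matrices a *steering sequence* for $(T,W)$ if the columns of $X_0-\mathrm{Id}$ and of every $X_{k+1}-TX_k$ lie in $\operatorname{ran}W$.

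**Proposition 3.** *Let $T\in\mathbb R^{N\times N}$, $m\ge1$, $m+2\le d<N$ and $\varepsilon,p\in(0,1)$. Suppose that $\max\{\Gamma_m(T),\,1+\|T\|\}\le\Gamma<\infty$, and put $M=(N\Gamma/(\varepsilon p))^{d/(d-m)}$. Let $Y\in\mathbb R^{N\times d}$ be Gaussian. With probability at least $1-p$, the pair $(T,Y)$ has a steering sequence with $\|X_k\|\le M^c(1+\varepsilon)^k$.*

The proof is given in Appendix A.

### 3.4. Convergence of the recruitment

**Proposition 4.** *Let $T\in\mathbb R^{N\times N}$, and let $W\in\mathbb R^{N\times d}$ have rank $d$, where $1\le d<N$. Let $\varepsilon,p\in(0,1)$ and $M\ge N(1+\|T\|)/(\varepsilon p)$. Suppose that $(T^\top,W)$ has a steering sequence with $\|X_k\|\le M(1+\varepsilon)^{-k}$. Run (2) from a Gaussian $V_0=B$.*

*With probability at least $1-p$, every $Q_t$ is well defined, $\|Q_t\|\le M^c$, and for all but at most $c\,d\,\varepsilon^{-2}\log^2M$ values of $t$,*

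$$\big\|\big((\mathrm{Id}-Q_t)T\big)^k\big\|\le M^c(1+\varepsilon)^k\qquad\text{for all }k\ge0 .$$

PROOF. *Step 1: the random event.* Let $\Pi$ be the orthogonal projection onto $(\operatorname{ran}W)^\perp$, and let $X(w)=\sum_kw^kX_k$. For $|w|\le1$ we have $\|X(w)\|\le2M/\varepsilon$ and

$$\Pi(\mathrm{Id}-wT^\top)X(w)=\Pi .$$

Hence $s_{N-d}\big(\Pi(\mathrm{Id}-wT^\top)\big)\ge\varepsilon/(2M)$. Apply Lemma 1 with $(d,d+2)$ in place of $(m,d)$. With probability at least $1-p$, we have $\|B\|\le M^c$ and

$$\|y\|\le M^c\big(\|\Pi(\mathrm{Id}-wT^\top)y\|+\|B^\top y\|\big)\qquad(y\in\mathbb C^N,\ |w|\le1).\tag{7}$$

The rest of the proof is deterministic on this event.

*Step 2: an identity and a uniform bound.* Put $S_t=\sum_{j=0}^tL_jL_j^\top$ and $S_{-1}=0$. By (2),

$$V_{t+1}V_{t+1}^\top-V_tV_t^\top=TL_tL_t^\top T^\top-L_tL_t^\top .$$

Summing, and using $V_tV_t^\top=Z_tZ_t^\top+L_tL_t^\top$, we get

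$$Z_tZ_t^\top+S_t=BB^\top+TS_{t-1}T^\top,\qquad S_tW=0 .\tag{8}$$

The matrix $X^\top S_jX$ is unchanged when the columns of $X$ are modified by vectors of $\operatorname{ran}W$. Therefore $S_t=X_0^\top S_tX_0$, and (8) gives

$$X_k^\top S_jX_k\preceq X_k^\top BB^\top X_k+X_{k+1}^\top S_{j-1}X_{k+1}.$$

Iterating this inequality yields

$$S_t\preceq S_*:=\sum_{k\ge0}X_k^\top BB^\top X_k,\qquad\|S_*\|\le M^c .\tag{9}$$

It follows from (8) that $\|Z_t\|\le M^c$. For $y\in\operatorname{ran}W$, (8) and the case $w=0$ of (7) give

$$\|Z_t^\top y\|\ge\|B^\top y\|\ge M^{-c}\|y\| .$$

The projection (3) does not depend on the basis of $\operatorname{ran}W$. Taking an orthonormal basis shows that $Q_t$ exists and that $\|Q_t\|\le M^c$.

*Step 3: steps of slow growth give good projections.* Let $\eta\in(0,1)$ be a parameter, fixed below. Call $t$ *regular* if

$$\det(\eta\,\mathrm{Id}+S_t)\le(1+\varepsilon)\det(\eta\,\mathrm{Id}+S_{t-1}).$$

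The eigenvalues of $(\eta\,\mathrm{Id}+S_{t-1})^{-1}(\eta\,\mathrm{Id}+S_t)$ are all at least 1. At a regular step, each is therefore at most $1+\varepsilon$, and so

$$S_t\preceq(1+\varepsilon)S_{t-1}+\eta\,\mathrm{Id}.\tag{10}$$

Fix a regular $t$, and put $J=\mathrm{Id}-Q_t$ and $E=JT$. Since $JZ_t=0$ and $JS_t=S_t$, identity (8) becomes

$$S_t=JBB^\top J^\top+ES_{t-1}E^\top .\tag{11}$$

Take $|\lambda|\ge1+\varepsilon$ and a unit vector $y\in\mathbb C^N$. Set $f=E^\top y-\lambda y$ and $y'=J^\top y$, and write $|u|_S^2=u^*S_{t-1}u$. By (10) and (11),

$$\|B^\top y'\|^2+|\lambda y+f|_S^2\le(1+\varepsilon)|y|_S^2+\eta .$$

On the other hand, Young's inequality gives

$$(1+\varepsilon)|y|_S^2\le\frac{|\lambda y|_S^2}{1+\varepsilon}\le|\lambda y+f|_S^2+\varepsilon^{-1}|f|_S^2 .$$

Hence $\|B^\top y'\|^2\le\eta+\varepsilon^{-1}\|S_*\|\,\|f\|^2$.

Next, $T^\top y'=\lambda y+f$, and $\Pi(y-y')=\Pi Q_t^\top y=0$. Thus

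$$\Pi(\mathrm{Id}-\lambda^{-1}T^\top)y'=-\lambda^{-1}\Pi f .$$

Applying (7) to $y'$ with $w=1/\lambda$, we obtain

$$1\le\|\lambda y\|\le\|T\|\,\|y'\|+\|f\|\le M^{c_1}\big(\sqrt\eta+\|f\|\big),$$

where the absolute constant $c_1$ does not depend on $\eta$.

Fix $\eta=\frac14M^{-2c_1}$. Then $\|f\|\ge\frac12M^{-c_1}$ for every such $y$ and $\lambda$. So $E$ has no eigenvalue with $|\lambda|\ge1+\varepsilon$, and $\|(\lambda\,\mathrm{Id}-E)^{-1}\|\le2M^{c_1}$ there. Cauchy's formula on $|\lambda|=1+\varepsilon$ gives

$$\|E^k\|\le2M^{c_1}(1+\varepsilon)^{k+1}.$$

*Step 4: few steps are irregular.* The determinant of $\mathrm{Id}+S_t/\eta$ is non-decreasing in $t$, and grows by a factor larger than $1+\varepsilon$ at each irregular step. By (9), the number of such steps is at most

$$\log\det(\mathrm{Id}+S_*/\eta)\,/\log(1+\varepsilon).$$

The function $\log\det(\mathrm{Id}+\cdot)$ is subadditive on positive semidefinite matrices, and each term of $S_*$ has rank at most $d+2$. Consequently

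$$\log\det(\mathrm{Id}+S_*/\eta)\le(d+2)\sum_{k\ge0}\log\big(1+M^c(1+\varepsilon)^{-2k}\big)\le c\,d\,\varepsilon^{-1}\log^2M .$$

Indeed, at most $c\,\varepsilon^{-1}\log M$ terms have $M^c(1+\varepsilon)^{-2k}>1$, and each of them is at most $c\log M$. The other terms sum to at most $c/\varepsilon$. Since $\log(1+\varepsilon)\ge\varepsilon/2$, the count follows. □

### 3.5. Proofs of the theorems

PROOF OF THEOREM 1. Define $\delta$ by $(1+\delta)^3=1+\varepsilon$, so that $\varepsilon/4\le\delta\le\varepsilon$. Put

$$T_1=\frac{AGA^{-1}}{(1+\delta)\rho},\qquad E_1=\frac{AE_{Q_*}A^{-1}}{(1+\delta)\rho}.$$

Then $\operatorname{rank}(T_1-E_1)\le m$ and $\|E_1^k\|\le\kappa(A)C(1+\delta)^{-k}$. By Proposition 2, both $\Gamma_m(T_1^\top)$ and $1+\|T_1\|$ are at most $M^{c(d-m)/d}$.

Apply Proposition 3 with parameters $\delta$ and $p/2$. With probability at least $1-p/2$, the matrix $Y$ has rank $d$ and $(T_1^\top,Y)$ has a steering sequence with $\|\tilde X_k\|\le M^c(1+\delta)^k$. Put

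$$X_k=(1+\delta)^{-2k}A^\top\tilde X_kA^{-\top}.$$

This is a steering sequence for $(G^\top/r,\,A^\top Y)$, and $\|X_k\|\le M^c(1+\delta)^{-k}$.

Conditionally on $Y$, apply Proposition 4 with parameters $\delta$, $p/2$ and $M^c$. Since $E_{Q_t}=r(\mathrm{Id}-Q_t)T$ and $(1+\delta)r\le(1+\varepsilon)^2\rho$, both assertions follow. □

PROOF OF THEOREM 2. For (5), apply Proposition 2 to $G$ and $E_Q$, both divided by $(1+\varepsilon)\rho$, and take the infimum over $Q$.

For (6), we may assume that $\Gamma_m(G/\rho)$ is finite. Apply Proposition 3 to $G^\top/\rho$ with $p=\frac12$, and multiply the $k$-th term of the steering sequence by $(1+\varepsilon)^{-2k}$. Proposition 4, with $W=Y$ and $T=G/((1+\varepsilon)^2\rho)$, then provides a projection of rank $d$ with the required bound. □

## 4. Comparison with existing methods

### 4.1. RPM and invariant trouble spaces

Order the eigenvalues of $G$ by decreasing modulus, and suppose that the first $m$ correspond to a real invariant subspace. Its exact deflation has spectral radius $|\lambda_{m+1}|$ [1, Theorem 1]. This is the ideal that RPM and Rayleigh–Ritz recruitment approximate. It satisfies the hypothesis of Theorem 1 for every $\rho>|\lambda_{m+1}|$, with some finite $C$. Thus (2) reaches the rate $(1+\varepsilon)^2\rho$ without computing an eigenvector.

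It can also do much better. Let $m,\ell\ge2$, and let $U$ be the cyclic shift of order $n=m\ell<N$. Take $\gamma\in[\frac12,2]$ with $\gamma\ne1$, and put

$$P=\mathrm{Id},\qquad G=\gamma U\oplus G',\qquad\rho=\gamma e^{-3/\ell},\qquad\|G'\|\le\min\{\rho,\tfrac12\}.$$

For $\gamma<1$, the first block is the Jacobi matrix of upwind advection around a closed streamline, with absorption.

This block has $n$ eigenvalues of modulus $\gamma$. Every invariant trouble space of dimension less than $n$ therefore leaves the spectral radius at $\gamma$, whatever the projector.

Now let $Q_*$ be the orthogonal projection onto every $\ell$-th coordinate of the first block. It has rank $m$. On that block, $E_{Q_*}^\ell=0$ and $\|E_{Q_*}^k\|\le\gamma^k$. The hypothesis of Theorem 1 thus holds with $C=e^3$. With $\varepsilon=1/\ell$ and $d=2m$, the theorem gives the rate $\gamma e^{-1/\ell}$ using $2n/\ell$ trouble vectors. The number of exceptional steps is at most $c\,n\ell\log^2\!\big(N/(p|1-\gamma|)\big)$.

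In particular, take $\gamma=e^{1/(2\ell)}$. Invariant deflation needs $n$ trouble vectors to converge at all, whereas (2) needs $2n/\ell$. The ratio is unbounded. So non-invariant vectors can carry the whole improvement, in contrast with the picture suggested by the experiments of [1].

### 4.2. Krylov methods

Random test spaces also appear in IDR($s$) [17] and in sketched GMRES [18], where they serve to extract an iterate from a Krylov space. Here the output is a fixed projection that can be reused.

Theorem 1 applies to any real affine iteration $x\mapsto Gx+f$ with a unique fixed point, by taking $A=\mathrm{Id}-G$ and $P=\mathrm{Id}$. This includes stationary multistep accelerations written in companion form, such as second-order Richardson iteration. The theorem makes no comparison with full GMRES, whose trouble space keeps growing.

### 4.3. Filtering and control

Iterative solvers have long been viewed as feedback systems [19]. Identity (8) is the Riccati recursion of a Kalman filter with noise matrix $B$ and exact observations $W^\top$, and (2) is its array form [13, 14]. Reading a Riccati step as a Lyapunov equation for a frozen gain, as in (11), goes back to [20]. Counting steps through the growth of a determinant is familiar from stochastic regression [21].

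On the design side, Olshevsky [22] bounds control energy from below in terms of eigenvalue clustering. Trélat and Zuazua [23] compare actuators of prescribed rank with a convex relaxation. Proposition 3 supplies a different comparison: for any real matrix, random inputs with constant-factor oversampling match the best inputs, up to polynomial factors and a margin in the rate.

## 5. Conclusion

For static deflation, the trade-off between storage, rate and transient growth is governed by $\Gamma_m$, up to the margins in Theorem 2. A random test space and two probes attain this trade-off up to the margins in Theorem 1, with storage proportional to that of the competitor. In this sense the question raised in [1] has a positive answer for every real non-singular system.

The exponent $c$ has not been optimized, and no numerical experiments are reported. A rounding error analysis, a practical stopping rule and an adaptive choice of $r$ remain to be developed.

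## Appendix A. Steering with a random matrix

We prove Proposition 3, using two classical theorems.

**Matrix Fejér–Riesz theorem** (see [24]). *A matrix trigonometric polynomial that is positive definite on the unit circle equals $R(w)^*R(w)$ there, for a matrix polynomial $R$ that is invertible on the closed unit disc.*

**Corona theorem with uniform bounds** (Rosenblum [25], Tolokonnikov [26]). *Let $f_1,\dots,f_q$ be analytic in the unit disc, with $0<\delta^2\le\sum|f_j|^2\le1$. Then there are analytic $g_j$ with $\sum f_jg_j=1$ and $(\sum|g_j|^2)^{1/2}\le c\,\delta^{-4}$. The constant does not depend on $q$.*

The idea is to differentiate solutions of a homogeneous equation with respect to the entries of $Y$. The derivatives solve an inhomogeneous equation, and they are small for most $Y$. The corona theorem combines them into a solution with a constant right-hand side.

PROOF OF PROPOSITION 3. Put $M_0=N\Gamma/(\varepsilon p)$, so that $M=M_0^{d/(d-m)}$. Consider the $N\times(N+d)$ pencil

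$$F(w)=[\,\mathrm{Id}-wT,\ \ Y\,].$$

*Step 1: the volume of $F$.* Apply Lemma 1 to $H(w)=\mathrm{Id}-wT^\top$. With probability at least $1-p/2$,

$$M_0^{-c}\le s_N(F(w))\le\|F(w)\|\le M_0^c\qquad(|w|\le1).$$

We work on this event in Steps 1–3. Let $a_j=s_j(\mathrm{Id}-wT)$ and $\phi(w)=\prod_{j\le N}s_j(F(w))$. Interlacing gives $a_j\le s_j(F)$ and $s_{j+d}(F)\le a_j$. Together with $a_{N-m}\ge1/\Gamma$, this yields

$$M_0^{-cm}D_m\le\phi\le M_0^{cd}\,\Gamma^{d-m}D_m .$$

By (4),

$$\mathcal P[\log\phi]-\log\phi\le c\,d\log M_0 .\tag{12}$$

*Step 2: an analytic basis of the kernel.* The Smith form of $F$ provides an $(N+d)\times d$ matrix polynomial $\Psi_0$ with $F\Psi_0=0$ and with full column rank at every point. Factor $\Psi_0^*\Psi_0=R^*R$ on the circle, and put $\Psi=\Psi_0R^{-1}$. This function is analytic near the closed disc, and its columns form a basis of $\ker F(w)$ there. It is isometric on the circle, so $\|\Psi\|\le1$ in the disc.

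By the duality between a row space and its kernel, the $N\times N$ minors of $F$ equal, up to fixed signs, a common factor $g(w)\ne0$ times the complementary $d\times d$ minors of $\Psi$. Locally $g$ is a quotient of minors with non-zero denominator, so it is analytic. The Cauchy–Binet formula gives

$$\phi=|g|\prod_{j\le d}s_j(\Psi).$$

On the circle $|g|=\phi$, and so $\log|g|=\mathcal P[\log\phi]$. By (12), $\prod_{j\le d}s_j(\Psi)\ge M_0^{-cd}$. All these singular values are at most 1, so their product is at most $s_{m+1}(\Psi)^{d-m}$. Therefore

$$s_{m+1}(\Psi(w))\ge M^{-c}\qquad(|w|\le1).\tag{13}$$

*Step 3: a Bézout identity.* Split $\Psi$ into its first $N$ rows $\Psi_1$ and its last $d$ rows $\Psi_2$. Fix $w$. By (13) and a dimension count, there is a unit vector $\xi$ such that $\|\Psi\xi\|\ge M^{-c}$ and $\Psi_1\xi$ is orthogonal to the last $m$ right singular vectors of $\mathrm{Id}-wT$. Then

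$$\|\Psi_1\xi\|\le\Gamma\|(\mathrm{Id}-wT)\Psi_1\xi\|=\Gamma\|Y\Psi_2\xi\| .$$

Hence $\|\Psi_2(w)\|\ge M^{-c}$ throughout the disc.

Apply the corona theorem to the $d^2$ entries of $\Psi_2/\sqrt d$. We obtain analytic functions $g_{jl}$, bounded by $M^c$, with $\sum_{j,l}g_{jl}(\Psi_2)_{jl}=1$. Let $h_j=\sum_lg_{jl}\Psi e_l$, where the $e_l$ are coordinate vectors. These $d$ functions, with values in $\mathbb C^{N+d}$, satisfy

$$Fh_j=0,\qquad\sup_{|w|<1}\|h_j(w)\|\le M^c,\qquad\sum_{j=1}^d(h_j)_{N+j}=1 .\tag{14}$$

*Step 4: differentiation with respect to $Y$.* Let $n\ge2$ be a deterministic integer, fixed below. Identify polynomials modulo $w^n$ with their coefficient vectors. Multiplication by $F$ is then a real $Nn\times(N+d)n$ matrix $\mathcal F$, which is affine in $Y$. It has full row rank for every $Y$, because multiplication by $\mathrm{Id}-wT$ is invertible modulo $w^n$. The orthogonal projection onto its kernel is

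$$\Pi=\mathrm{Id}-\mathcal F^\top(\mathcal F\mathcal F^\top)^{-1}\mathcal F .$$

Consider an entry of $\Pi$ as a function of one real variable $Y_{ij}$. It is rational of degree at most $2Nn$, has no real pole, and takes values in $[-1,1]$. Unless it is constant, it takes each value at most $2Nn$ times. Its total variation on $\mathbb R$ is therefore at most $4Nn$. The Gaussian density is less than $\frac12$, so the expected absolute value of its derivative is at most $2Nn$.

Write $\partial_{ij}=\partial/\partial Y_{ij}$. Sum over the entries of $\Pi$ and over $i,j$, and use Markov's inequality. With probability at least $1-p/2$,

$$\sum_{i,j}\|\partial_{ij}\Pi\|\le16N^5n^3/p .\tag{15}$$

With probability at least $1-p$, both (14) and (15) hold. Let $\hat h_j$ be $h_j$ modulo $w^n$. Then $\Pi\hat h_j=\hat h_j$, and $\|\hat h_j\|\le M^c$ by Parseval's identity. Differentiate the identity $\mathcal F\Pi=0$, and apply the result to $\hat h_j$:

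$$\mathcal F(\partial_{ij}\Pi)\hat h_j=-(\partial_{ij}\mathcal F)\hat h_j=-e_i\,(h_j)_{N+j}\pmod{w^n}.$$

By (14), the real vector

$$v_i=-\operatorname{Re}\sum_{j=1}^d(\partial_{ij}\Pi)\hat h_j$$

is mapped by $\mathcal F$ to the constant polynomial $e_i$. Taking $v_1,\dots,v_N$ as columns, we get real matrix polynomials $\hat X$ and $\hat U$ with

$$(\mathrm{Id}-wT)\hat X(w)+Y\hat U(w)=\mathrm{Id}\pmod{w^n}.$$

The coefficients $\hat X_0,\dots,\hat X_{n-1}$ thus satisfy the steering relations. By (15), $\|\hat X_k\|\le M^{c_2}n^3$, where the absolute constant $c_2$ does not depend on $n$.

*Step 5: concatenation.* Since $1/\varepsilon\le M$, we can choose $n\le c\,\varepsilon^{-1}\log M$ such that $M^{c_2}n^3\le(1+\varepsilon)^{n-1}$. Put $\ell=n-1$ and

$$X_{q\ell+j}=\hat X_j\,\hat X_\ell^{\,q}\qquad(q\ge0,\ 0\le j<\ell).$$

The steering relations hold within each block. They also hold between blocks, because

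$$\hat X_0\hat X_\ell\equiv\hat X_\ell\equiv T\hat X_{\ell-1}$$

modulo matrices with columns in $\operatorname{ran}Y$. Finally,

$$\|X_{q\ell+j}\|\le M^{c_2}n^3(1+\varepsilon)^{q\ell}\le M^c(1+\varepsilon)^{q\ell+j}.\qquad\square$$
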